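# A Short Convergence Proof for Decentralized Optimization Under Local Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we give a short, self-contained proof of the guarantee of Mao, Data, Diggavi, and Tabuada for resilient averaging gradient descent (RAGD). The main observation is that the gradients kept by the outlier filter and the attack-free gradients lie together in one set of small diameter. An elementary inequality on weighted means then controls both the filter and the consensus loop, and one recursion covers strongly convex and Polyak–Łojasiewicz objectives. The algorithm, hypotheses, and rates are unchanged. The published error constant omits a term produced by its own proof, and we show by example that the statement is false as printed. We prove the theorem with a constant smaller than the one obtained by restoring that term.**

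***Index Terms*—Data poisoning, decentralized optimization, inexact gradient descent, robust aggregation.**

## I. Introduction

This article deals with a network of nodes that minimize the sum of their local functions after an adversary has replaced some of those functions. Mao et al. [1], following their conference paper [2], proposed for this task the RAGD algorithm, which alternates consensus on the iterates with a filtered gradient step. Their main theorem [1, Th. 1] says that every node approaches the minimizers geometrically, up to an explicit error, whenever attacked nodes carry a weight of at most $\epsilon<1/2$ in each neighborhood. Our aim is to prove this with as little machinery as possible.

### A. Existing Work

The relevant literature falls into three groups.

*Optimization under poisoning:* The proof in [1] treats consensus through Jordan forms. It analyzes the filter, called robust weighted sum estimation (RWSE), by sorting its executions into three classes. We keep the outer plan of that proof: the iterates stay clustered, and their mean performs inexact gradient descent. We also keep its idea of inspecting the first deletion of an attack-free vector. Other studies of poisoning, such as [3] and [4], concern different algorithms, and we know of no later proof of the theorem of [1].

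*Diameter arguments:* Comparing two means by canceling their common weight is classical and underlies Dobrushin's ergodic coefficient [5]. The uses closest to ours are the analysis of minimum diameter averaging in [6, Prop. 3] and that of Dotan et al. [7, Lemmas 2.7 and 2.9], whose filter deletes both ends of a farthest pair. Both concern unweighted inputs. RWSE is weighted and deletes only one end, chosen by comparing sums of distances. We handle this comparison by the triangle-inequality calculation familiar from the breakdown analysis of the geometric median [8].

*Inexact gradient descent:* Our descent estimates use standard ideas. See [9] and [10] for the Polyak–Łojasiewicz (PL) case and [11] for the three-point argument with gradient errors. That the PL inequality implies quadratic growth is shown in [9]. We reprove it by Ekeland's penalization [12], a known route described in [13, Sec. 3.3].

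### B. Our Contributions

1) We replace the case-by-case error analysis of RWSE by one diameter bound and two applications of an overlap inequality. The same inequality gives consensus.
2) We obtain both parts of the main theorem from one recursion. No result of [1], or of any other reference, is assumed.
3) We correct and improve the error constant. The theorem of [1] is printed with a constant $c_\epsilon$, whereas its proof supports $c_\epsilon+2\epsilon$. The printed version cannot be proved in general, because it has a counterexample. We prove the theorem with a constant $\theta_\epsilon<c_\epsilon+2\epsilon$, where

$$
c_\epsilon=\frac{3\epsilon-4\epsilon^2}{(1-2\epsilon)^2},\qquad \theta_\epsilon=\epsilon+\frac{4\epsilon}{1-2\epsilon}. \tag{1}
$$

**TABLE I. Comparison of the Two Proofs**

| | [1] | This article |
|---|---|---|
| Auxiliary statements | 15 | 5 |
| Consensus | Spectrum and Jordan form | Overlap inequality |
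| Filter | Three classes, two error estimates | One diameter bound, one error estimate |
| Descent | Two recursions | One recursion |
| Quadratic growth | Cited | Proved |
| Filter constant established | $c_\epsilon+2\epsilon$ | $\theta_\epsilon$ |

### C. Article Organization

Section II fixes the setting. Sections III and IV describe RAGD and RWSE and state their basic properties. Section V presents the main theorem, Section VI gives the counterexample, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal D(x,C)$ for the distance from a point $x$ to a set $C$. The diameter of a finite family of vectors is the largest distance between two of them, and it equals the diameter of their convex hull. The *overlap* of two probability vectors $u,v$ is $\sum_i\min(u_i,v_i)$.

**Lemma 1 (Overlap inequality):** If $u,v$ have overlap $\omega$ and the vectors $z_i$ have diameter at most $D$, then

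$$
\Big\|\sum_i u_iz_i-\sum_i v_iz_i\Big\|\le(1-\omega)D.
$$

### B. Problem Formulation

The nodes $S=\{1,\dots,p\}$ communicate over a directed graph with a loop at every node. The weight $a_{ij}$ is positive if $j$ receives from $i$, and zero otherwise. Node $i$ holds a differentiable function $f_i:\mathbb R^n\to\mathbb R$. Each node seeks a point close to the set $S^*$ of minimizers of $f=\sum_if_i$, which is assumed nonempty. We put $F=f-\min f$.

### C. Attack Model

For each $i$ in an unknown set $S_b\subset S$, the adversary replaces $f_i$ by an arbitrary function $\tilde f_i$, of which we require only that the requested gradients exist. For the other nodes, called *good*, $\tilde f_i=f_i$. All nodes follow the protocol.

### D. Assumptions

The hypotheses are those of [1], and they refer to the original functions $f_i$.

**Assumption 1:** The graph is fixed and connected, and $\mathbf A=(a_{ij})$ is doubly stochastic.

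**Assumption 2:** For a known $\epsilon\in(0,1/2)$, every node $j$ satisfies $\sum_{i\in S_b}a_{ij}\le\epsilon$.

**Assumption 3:** $\|\nabla f_i(x)-\nabla f_j(x)\|\le\kappa$ for all $i,j$ and all $x$ in the working domain.

As in the proof in [1], Assumption 3 is used only at the network means $\bar x[t]$ defined below, which the working domain is understood to contain. In addition, one of the following holds, with $0<\nu\le L$ or $0<\mu\le L$, respectively.

**Assumption 4:** Each $f_i$ is $L_1$-smooth, and $f$ is $L$-smooth and $\nu$-strongly convex.

**Assumption 5:** Each $f_i$ is $L_1$-smooth, and $f$ is $L$-smooth and satisfies the PL inequality $\|\nabla f(x)\|^2\ge2\mu F(x)$ on $\mathbb R^n$.

## III. RAGD Algorithm

> **Algorithm 1 (RAGD [1], at node $j$).** Set $x_j^0[0]=0$. For $t=0,1,\dots$:
>
> 1. For $k=0,\dots,\tau-1$, set $x_j^{k+1}[t]=\sum_ia_{ij}x_i^k[t]$. The output of round $t$ is $x_j^\tau[t]$.
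> 2. Send $X_j[t]=\nabla\tilde f_j(x_j^\tau[t])$ to the out-neighbors.
> 3. Obtain $\hat\mu_j[t]$ by applying Algorithm 2 to the received vectors $X_i[t]$ with weights $a_{ij}$.
> 4. Set $x_j^0[t+1]=x_j^\tau[t]-\eta\hat\mu_j[t]$.

Since $\sum_ja_{ij}=1$, the mean $\bar x[t]=\frac1p\sum_jx_j^k[t]$ does not depend on $k$. Let $d^k[t]$ be the diameter of $(x_j^k[t])_{j\in S}$.

**Lemma 2:** Under Assumption 1, there are $a>0$ and $\rho\in(0,1)$, depending only on $\mathbf A$, such that $d^\tau[t]\le a\rho^\tau d^0[t]$ for all $\tau$ and $t$.

From now on, $(a,\rho)$ is *any* pair for which this inequality holds. Our results therefore do not depend on the particular pair constructed in the Appendix.

## IV. RWSE Algorithm

### A. Algorithm Description

The filter receives vectors $(X_i)_{i\in N}$ with positive weights $w_i$ summing to one. For $T\subseteq N$, let $w(T)=\sum_{i\in T}w_i$. For nonempty $T$, let $m_T=\sum_{i\in T}w_iX_i/w(T)$.

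> **Algorithm 2 (RWSE [1]).** Set $V=N$.
>
> 1. While $w(V)>1-\epsilon$: choose $i,h\in V$ maximizing $\|X_i-X_h\|$, and delete from $V$ the one with the larger score, where the score of an index $q$ is $s_q=\sum_{z\in N}w_z\|X_q-X_z\|$.
> 2. Let $W$ be $V$, with the last deleted index put back if its weight exceeds $\epsilon$.
> 3. Output $\hat\mu=m_W$.

Ties are broken arbitrarily, and $i=h$ if $V$ is a singleton. The pseudocode of [1] sums the scores over $N$, while its analysis sums them over the current set $V$. Everything below holds for both conventions.

### B. Performance

In the next lemma, $Y_i$ is the vector that node $i$ would have sent had its function not been replaced.

**Lemma 3:** Let $(Y_i)_{i\in N}$ have diameter at most $K$, and suppose that $X_i=Y_i$ on a set $G\subseteq N$ with $w(G)\ge1-\epsilon$. Then

$$
\Big\|\hat\mu-\sum_{i\in N}w_iY_i\Big\|\le\theta_\epsilon K, \tag{2}
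$$

$$
\mathcal D\big(\hat\mu,\operatorname{conv}\{Y_i:i\in N\}\big)\le c_\epsilon K. \tag{3}
$$

The idea is to look at the last moment at which $V$ contains $G$. At that moment, $V$ also contains $W$, and its vectors have small diameter. Since $W$ and $G$ differ by little weight, Lemma 1 shows that $m_W$ is close to $m_G$. No attacked vector has to be compared with the vector it replaced. The by-product (3) serves only to keep the number of consensus steps exactly as printed in [1].

## V. Performance of the RAGD Algorithm

Fix $r>0$ and define

$$
K=\kappa+2L_1r,\qquad \xi(c)=p\,(cK+L_1r).
$$

We take the parameters of [1], namely

$$
\eta=\frac pL,\qquad \tau\ge\log_{1/\rho}\frac{a\big(r+\eta(1+2c_\epsilon)K\big)}{r}, \tag{4}
$$

where the threshold is that of [1, eq. (42)]. The first step reduces the network to a single sequence.

**Proposition 1:** Suppose that Assumptions 1–3, one of Assumptions 4 and 5, and (4) hold. Then, for every $t$, we have $d^\tau[t]\le r$ and

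$$
\bar x[t+1]=\bar x[t]-\tfrac1L\big(\nabla f(\bar x[t])-e[t]\big),\qquad\|e[t]\|\le\xi(\theta_\epsilon). \tag{5}
$$

To measure the progress of this sequence, set

$$
(\lambda,\,M,\,\Phi(x))=
\begin{cases}
\big(\nu,\ 1,\ \|x-x^*\|^2\big)&\text{under Assumption 4, where }S^*=\{x^*\},\\[2pt]
\big(\mu,\ \sqrt{L/\mu},\ 2F(x)/\mu\big)&\text{under Assumption 5.}
\end{cases}
$$

**Lemma 4:** Under Assumption 4 or 5, for all $x,e\in\mathbb R^n$ and $x^+=x-\frac1L(\nabla f(x)-e)$,

$$
\Phi(x^+)\le\Big(1-\frac\lambda L\Big)\Phi(x)+\frac{\|e\|^2}{\lambda L}, \tag{6}
$$

$$
\mathcal D(x,S^*)\le\sqrt{\Phi(x)}\le M\,\mathcal D(x,S^*). \tag{7}
$$

Together, these two statements give the main result.

**Theorem 1:** Let Assumptions 1–3 hold, let $r>0$, and let all nodes run RAGD with the parameters (4). The following hold for every $j\in S$ and $t\ge0$.

1) Under Assumption 4, with $\beta=\sqrt{1-\nu/L}$,

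$$
\|x_j^\tau[t]-x^*\|\le\beta^t\|x_j^0[0]-x^*\|+\frac{\xi(\theta_\epsilon)}{\nu}+r. \tag{8}
$$

2) Under Assumption 5, with $\beta'=\sqrt{1-\mu/L}$,

$$
\mathcal D(x_j^\tau[t],S^*)\le\sqrt{\frac L\mu}\,(\beta')^t\,\mathcal D(x_j^0[0],S^*)+\frac{\xi(\theta_\epsilon)}{\mu}+r. \tag{9}
$$

**Remark 1 (Relation to [1, Th. 1]):** The bounds in [1] are (8) and (9) with the middle terms replaced, respectively, by

$$
\frac{\xi(c)}{(1-\beta)L}=(1+\beta)\frac{\xi(c)}\nu\qquad\text{and}\qquad\frac{\xi(c)}\mu, \tag{10}
$$

where $c$ is the error constant of the filter. The value established in [1, Lemma 5] is $c=c_\epsilon+2\epsilon$. Since

$$
c_\epsilon+2\epsilon-\theta_\epsilon=\frac{4\epsilon^3}{(1-2\epsilon)^2}>0,
$$

Theorem 1 implies both bounds with this value, for every $\epsilon\in(0,1/2)$. Using $c_\epsilon+2\epsilon$ in (4) as well only raises the threshold, so that reading is also covered.

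**Remark 2 (The printed constant):** The term $2\epsilon$ is dropped in [1, Lemma 6], and the theorem is consequently printed with $c=c_\epsilon$. (The numerator of $c_\epsilon$ appears there without parentheses. We read it as in (1), which gives the larger value.) Section VI refutes this version. Theorem 1 nevertheless recovers it in two ranges. With $u=1/(1-2\epsilon)>1$, we have

$$
\frac{\theta_\epsilon}{c_\epsilon}=\frac{1+4u}{u^2+2u}.
$$

This ratio is at most $1$ when $\epsilon\ge1-1/\sqrt2$, so both printed bounds hold there. It is always at most $5/3$, so the printed strongly convex bound holds for every $\epsilon$ once $\beta\ge2/3$, that is, once $L/\nu\ge9/5$.

## VI. Numerical Example

This example shows that (10) with $c=c_\epsilon$ is too small in general. It is not used in the proof of Theorem 1.

Take $n=1$, $p=20$, all $a_{ij}=1/20$, and $\epsilon=1/19$, so that $c_\epsilon=53/289$. Let $f_i(x)=(x-y_i)^2/2$, with seventeen centers $y_i$ equal to $0$ and three equal to $1$. Then $\kappa=L_1=1$, $\nu=\mu=20$, and $x^*=3/20$, and any $L\ge20$ is admissible. The adversary moves one center from $1$ to $-4/5$.

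Suppose that all nodes hold the same point $x$, as they do initially. The distances between gradients are then the distances between centers. A farthest pair consists of the attacked node and a good node with center $1$. The good node has score $18.8/20$ and the attacked node has score $17.2/20$, so the good node is deleted.

Since $19/20>1-\epsilon$, a second pass takes place. The other good node with center $1$ has score $18.8/20$ and the attacked node has score at most $17.2/20$, so again the good node is deleted. The loop then stops, and nothing is put back. Every node obtains $\hat\mu=x+2/45$.

The nodes thus remain in agreement and follow $x\mapsto x-\frac{20}L\big(x+\frac2{45}\big)$. Their distance to $x^*$ tends to

$$
\frac3{20}+\frac2{45}=\frac7{36}>0.194.
$$

For $r=10^{-3}$, however, the printed PL bound tends to $c_\epsilon(1+2r)+2r<0.186$. The printed strongly convex bound has the same limit when $L=20$. It therefore fails too, and by continuity it also fails for $L$ slightly larger than $20$.

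## VII. Conclusion

In this article, we derived the convergence guarantee of RAGD from one diameter bound, the overlap inequality, and one descent recursion. The argument repairs the published error constant and reduces its growth near $\epsilon=1/2$ from order $(1-2\epsilon)^{-2}$ to order $(1-2\epsilon)^{-1}$.

## Appendix

### A. Proof of Lemma 1 in Section II

Subtract $\min(u_i,v_i)$ from both $u_i$ and $v_i$. The difference of the two sums is unchanged, and each of the remaining weight vectors is nonnegative with total $1-\omega$. The difference is therefore $1-\omega$ times a difference of two points in the convex hull of the $z_i$. ∎

### B. Proof of Lemma 2 in Section III

By double stochasticity, the weight entering any set of nodes equals the weight leaving it, so the connected graph is strongly connected. As every node has a loop, all entries of $\mathbf A^p$ are at least some $\delta\in(0,1)$. Any two columns of $\mathbf A^p$ are thus probability vectors with overlap at least $\delta$. By Lemma 1, a block of $p$ consensus steps multiplies the diameter by at most $1-\delta$, and no single step increases it. Take $a=1/(1-\delta)$ and $\rho=(1-\delta)^{1/p}$. ∎

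### C. Proof of Lemma 3 in Section IV

The weight deleted before the last pass is less than $\epsilon$. The last deleted index either weighs at most $\epsilon$ or is put back. Hence

$$
w(N\setminus W)\le2\epsilon. \tag{11}
$$

Let $U$ be the last value of $V$ that contains $G$, and let $D$ be the diameter of $(X_i)_{i\in U}$. We claim that

$$
W\subseteq U\qquad\text{and}\qquad D\le\frac{2(1-\epsilon)}{1-2\epsilon}K. \tag{12}
$$

If the loop stops at $U$, then $w(U)\le1-\epsilon\le w(G)$ forces $U=G$. Nothing is put back, because indices outside $G$ weigh at most $\epsilon$. Thus $W=U$ and $D\le K$.

Otherwise, the next pass deletes some $h\in G$, whose partner $i$ satisfies $\|X_i-X_h\|=D$ and $s_i\le s_h$. Only the last deletion can be undone, so $W\subseteq U$. By the triangle inequality, $\|X_i-X_z\|-\|X_h-X_z\|$ is at least $-D$ for every $z$. For $z\in G$ it is at least $D-2K$, since $\|X_h-X_z\|\le K$. Under either convention, the scores at this pass include all of $G$. With $\gamma=w(G)\ge1-\epsilon$, we get

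$$
0\ge s_i-s_h\ge\gamma(D-2K)-(1-\gamma)D.
$$

Hence $D\le\frac{2\gamma}{2\gamma-1}K\le\frac{2(1-\epsilon)}{1-2\epsilon}K$, which proves (12).

The probability vectors defining $m_W$ and $m_G$ are both supported on $U$. Their overlap is $\omega=w(W\cap G)/\max\{w(W),w(G)\}$, so by (11),

$$
1-\omega=\frac{\max\{w(W\setminus G),\,w(G\setminus W)\}}{\max\{w(W),\,w(G)\}}\le\frac{2\epsilon}{1-\epsilon}.
$$

Also, $m_G$ and $\sum_iw_iY_i$ are two means of the $Y_i$ whose weights have overlap $w(G)\ge1-\epsilon$. Applying Lemma 1 to each pair gives

$$
\Big\|m_W-\sum_iw_iY_i\Big\|\le\frac{2\epsilon}{1-\epsilon}D+\epsilon K\le\theta_\epsilon K,
$$

which is (2).

For (3), replace in $m_W$ each $X_i$ with $i\notin G$ by a fixed vector indexed by $G$. The result lies in the convex hull of the $Y_i$. By (11) and (12), it differs from $m_W$ by at most $\frac{\epsilon}{1-2\epsilon}D\le c_\epsilon K$, where we used $2-2\epsilon\le3-4\epsilon$. ∎

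### D. Proof of Proposition 1 in Section V

We have $d^\tau[0]=0$. Suppose that $d^\tau[t]\le r$, and put $Y_i=\nabla f_i(x_i^\tau[t])$. Each $x_i^\tau[t]$ is within $r$ of $\bar x[t]$, so

$$
\|Y_i-\nabla f_i(\bar x[t])\|\le L_1r. \tag{13}
$$

By Assumption 3, $(Y_i)_{i\in S}$ has diameter at most $K$. By Assumption 2, Lemma 3 applies at every node, with $G$ the set of its good in-neighbors.

By (3), the vectors $\hat\mu_j[t]$ have diameter at most $(1+2c_\epsilon)K$. Lemma 2 and (4) now give

$$
d^\tau[t+1]\le a\rho^\tau\big(r+\eta(1+2c_\epsilon)K\big)\le r,
$$

which closes the induction.

Averaging step 4 of Algorithm 1 gives $\bar x[t+1]=\bar x[t]-\frac1L\sum_j\hat\mu_j[t]$. Since $\sum_ja_{ij}=1$, this is the update in (5) with

$$
e[t]=\sum_i\big(\nabla f_i(\bar x[t])-Y_i\big)+\sum_j\Big(\sum_ia_{ij}Y_i-\hat\mu_j[t]\Big).
$$

By (13) and (2), $\|e[t]\|\le pL_1r+p\theta_\epsilon K=\xi(\theta_\epsilon)$. ∎

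### E. Proof of Lemma 4 in Section V

Let $g=\nabla f(x)$. Smoothness gives

$$
F(x^+)\le F(x)+\langle g,x^+-x\rangle+\tfrac L2\|x^+-x\|^2. \tag{14}
$$

*Under Assumption 4,* (7) holds with equality. Translate so that $x^*=0$. Strong convexity gives $F(x^+)\ge\frac\nu2\|x^+\|^2$ and $F(x)\le\langle g,x\rangle-\frac\nu2\|x\|^2$. Inserting these and $g=e+L(x-x^+)$ into (14), we obtain

$$
\tfrac L2\|x^+\|^2\le\tfrac{L-\nu}2\|x\|^2+\langle e,x^+\rangle-\tfrac\nu2\|x^+\|^2\le\tfrac{L-\nu}2\|x\|^2+\tfrac1{2\nu}\|e\|^2,
$$

which is (6).

*Under Assumption 5,* the right side of (14) equals $F(x)+(\|e\|^2-\|g\|^2)/(2L)$, and $\|g\|^2\ge2\mu F(x)$ gives (6). Smoothness at the minimizers, where $\nabla f$ vanishes, gives $F(x)\le\frac L2\mathcal D(x,S^*)^2$. This is the upper bound in (7).

For the lower bound, fix $\sigma\in(0,1)$ and let $y$ minimize the continuous coercive function $y\mapsto\sqrt{\Phi(y)}+\sigma\|y-x\|$. If $\Phi(y)>0$, then

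$$
\big\|\nabla\sqrt\Phi\,(y)\big\|=\frac{\|\nabla f(y)\|}{\sqrt{2\mu F(y)}}\ge1>\sigma,
$$

so a small step along $-\nabla f(y)$ would lower that function. Hence $y\in S^*$. Comparing the values at $y$ and at $x$ gives $\sigma\mathcal D(x,S^*)\le\sigma\|y-x\|\le\sqrt{\Phi(x)}$. Let $\sigma\to1$. ∎

### F. Proof of Theorem 1 in Section V

By (5), (6), and induction on $t$,

$$
\Phi(\bar x[t])\le(1-\lambda/L)^t\,\Phi(\bar x[0])+\xi(\theta_\epsilon)^2/\lambda^2.
$$

Take square roots and apply (7). Since $\|x_j^\tau[t]-\bar x[t]\|\le r$ and $\bar x[0]=x_j^0[0]$, we get

$$
\mathcal D(x_j^\tau[t],S^*)\le M(1-\lambda/L)^{t/2}\,\mathcal D(x_j^0[0],S^*)+\xi(\theta_\epsilon)/\lambda+r.
$$

The two choices of $(\lambda,M)$ give (8) and (9). ∎
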